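# Separation and quantization properties of the multi-dimensional Kohonen map with a strictly peaked neighborhood function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Kohonen's algorithm in dimension $d\ge2$. The stimuli have a density bounded above and below on a compact convex set, the winner has strictly the largest neighborhood coefficient, and the learning rate is non-increasing, at most $1/2$, and not summable. The network, the initial weights and the tie-breaking rule are arbitrary. We prove that, with probability one, near ties between the winner and the runner-up are rare, with a bound that does not involve the number of neurons.

When the learning rate tends to zero, this has three consequences for time averages weighted by the learning rate. The weights stay apart and no neuron dies. Every limiting occupation measure is invariant for the mean differential equation and is carried by its collision-free solutions. Finally, for a neighborhood function of fixed shape, the geometric mean of the quantization error is within a constant factor of the best possible at the same entropy, uniformly in the size of the network.

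**Keywords** Neural networks, Kohonen's SOM, Multi-dimensional stimuli, Winner definition, Mean differential equation, Vector quantization.

## 1 Introduction

The rigorous theory of Kohonen's algorithm is mostly one-dimensional, see [5]. In higher dimensions the order of the weights is lost as a tool, and in general there is no energy function to replace it [7]. This paper uses a different tool, the way in which the algorithm transforms volume.

Let $I=\{1,\dots,N\}$, $N\ge2$, be the set of neurons and $Q\subset\mathbb R^d$ the data space. At time $n$ the weights form a vector $X^n\in Q^N$. A stimulus $v_{n+1}$ with law $P$ is drawn, and a neuron $w_{n+1}$ whose weight is nearest to it is declared the winner. Then

$$X_i^{n+1}=X_i^n+\epsilon_n\gamma_{i,w_{n+1}}(v_{n+1}-X_i^n),\qquad i\in I. \tag{1}$$

Ties may be broken by any rule. We only require that $v_{n+1}$ be independent of a $\sigma$-field $\mathcal F_n$, increasing in $n$, which contains $X^0$ and the first $n$ stimuli and winners. The following assumptions hold throughout.

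- **(A1)** $d\ge2$, and $Q$ is compact and convex with non-empty interior. $P$ has a density $f$ on $Q$ with $0<f_-\le f\le f_+<\infty$.
- **(A2)** $\gamma_{jj}=1$, and $0\le\gamma_{ij}<1$ for $i\ne j$.
- **(A3)** $1/2\ge\epsilon_0\ge\epsilon_1\ge\dots>0$ and $\sum_n\epsilon_n=\infty$.

No symmetry or lattice structure is assumed. Gaussian neighborhoods, truncated or not, satisfy (A2), and so does the zero-neighbor algorithm. Step functions which give the value one to a neighbor do not. Our constants involve the neighborhood function through

$$W=\max_j\sum_i\gamma_{ij},\qquad \kappa=1-\max_{i\ne j}\gamma_{ij}.$$

For a Gaussian of fixed width on a string or a grid, $W/\kappa$ is bounded independently of $N$.

The main obstacle is the set of states in which two weights coincide. There the winner is unstable and the mean field is discontinuous. It has been met in two settings.

1- *Self-organization.* For $d=1$, Sadeghi [14] introduced a stable winner on this set and obtained a probability of ordering which is positive uniformly in the initial state. He named the lack of such a winner as the obstruction to extending his lemmas to higher dimensions. Multi-dimensional ergodic theorems for a constant learning rate are in [4, 15].

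2- *Vanishing learning rate.* The method of the mean differential equation (m.d.e.) needs to know that the weights do not stick together. With zero neighbors, Pagès [10] proved convergence on the event that they remain asymptotically apart, see also [11, Theorem 2.2]. In [8] a penalty is added to the algorithm. In [6] it is assumed that stationary points do not accumulate at coinciding weights. These arguments use the distortion as a Lyapunov function. With neighbors, local stability results are available [9, 12], but we know of no result which excludes sticking, or which bounds the quantization error reached from an arbitrary initial state.

We show that under (A1)–(A3) the algorithm keeps its weights apart by itself. Section 2 proves a volume inequality for almost every initial state. Section 3 extends it to every initial state and every tie rule (Theorem 1) and deduces separation (Theorem 2). Section 4 treats the m.d.e. (Theorem 3) and the quantization error (Theorem 4) when $\epsilon_n\to0$. Section 5 says what is left open.

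Two ideas are borrowed from deterministic dynamics. One is that a bounded system cannot expand volume forever, as in Ruelle's positivity of entropy production [13]. The other is the use of volume to exclude collisions, as in Aizenman [1]. For regular mean fields, the invariance of limiting occupation measures is known [3].

## 2 About the runner-up

We rescale so that $\operatorname{diam}Q\le1$, and fix a ball of radius $R$ in $Q$. Positive constants $c,C$ depend only on $d,Q,f_\pm$. Constants $c',C'$ may also depend on $N$ and $\gamma$. Put

$$t_n=\sum_{m<n}\epsilon_m,\qquad \lambda_n=-\log(1-\epsilon_n),\qquad \Lambda_n=\sum_{m<n}\lambda_m .$$

Then $t_n\le\Lambda_n\le2t_n$, and by concavity $\log(1-\epsilon_n\gamma)\ge-\gamma\lambda_n$ for $\gamma\in[0,1]$. For $u\in Q$ and $x\in Q^N$ put

$$\rho(u)=\operatorname{dist}(u,\partial Q),\qquad \sigma(x)=\min_{i\ne j}|x_i-x_j|,\qquad g(x)=\min\{\sigma(x),\rho(x_1),\dots,\rho(x_N)\}.$$

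Let $D=\{\sigma>0\}$, $D^\circ=\{g>0\}$ and $\|x\|=\max_i|x_i|$. Four elementary facts will be used repeatedly.

**(a)** For $u\in Q$ and $\eta\le1$, the set $Q\cap B(u,\eta)$ contains a ball of radius $R\eta$. To see this, contract $Q$ towards $u$ with ratio $\eta$.

**(b)** For distinct $u,u'\in Q$,
$$P\{v:\ \big||v-u|-|v-u'|\big|\le\eta\}\le C\eta/|u-u'|.$$
Indeed, the squared distances differ by at most $2\eta$, which confines $v$ to a slab of width $2\eta/|u-u'|$.

**(c)** Consider step (1) with a given winner $w$. If $\gamma_{iw}=\gamma_{jw}$, then $X_i-X_j$ is multiplied by $1-\epsilon_n\gamma_{iw}$. Otherwise the new difference is $\epsilon_n(\gamma_{iw}-\gamma_{jw})v_{n+1}$ plus an $\mathcal F_n$-measurable vector. Thus, almost surely, distinct weights remain distinct, and after each step the winner's weight differs from all others. Once the process is in $D$, it stays there and no tie occurs.

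**(d)** (Lévy's lemma, see [16, Chapter 12].) For adapted $B_n\in[0,1]$, the series $\sum B_{n+1}$ and $\sum\mathbf E(B_{n+1}|\mathcal F_n)$ almost surely converge or diverge together. When they diverge, the ratio of their partial sums tends to one.

**DEFINITION.** Let $r_1(x,v)\le r_2(x,v)$ be the two smallest of the $N$ numbers $|v-x_i|$. The stimulus $v$ is a *near tie* for $x$ at rate $\epsilon$ if
$$r_2(x,v)\le(1+\kappa\epsilon)\,r_1(x,v).$$
We write $a_\epsilon(x)$ for the $P$-probability of a near tie. It is non-decreasing in $\epsilon$.

Let $T(x,v)$ be the result of one step with rate $\epsilon\le1/2$, ties going to the smallest index. The key observation is that $x\mapsto T(x,v)$ is one-to-one outside a null set, and that it misses every state for which $v$ is a near tie.

**Lemma 1.** *For every Borel function $G\ge0$,*
$$\int_{Q^N}\int_Q G(T(x,v))\,P(dv)\,dx\le(1-\epsilon)^{-dW}\int_{Q^N}G(y)\,(1-a_\epsilon(y))\,dy .$$

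*Proof.* Fix $v$. Let $U_j$ be the set of states in which $j$ is the unique nearest neuron. These sets are disjoint and cover $Q^N$ up to a null set. On $U_j$ the map $y=T(x,v)$ is given by
$$y_i-v=(1-\epsilon\gamma_{ij})(x_i-v).$$
It is affine, with determinant $\prod_i(1-\epsilon\gamma_{ij})^d\ge(1-\epsilon)^{dW}$. For $i\ne j$,
$$|y_i-v|>(1-\epsilon+\kappa\epsilon)|x_j-v|\ge(1+\kappa\epsilon)|y_j-v| .$$
So $U_j$ is mapped into itself, and $v$ is not a near tie for any point of the image. Change variables on each $U_j$, add up, and integrate over $v$. □

Let $Y^m(k,x)$, $m\ge k$, be the process started from $x$ at time $k$. It uses the same stimuli and rates as $X$, and the smallest-index rule. Set
$$J_{k,n}=\int_{Q^N}\exp\Big(\sum_{k<m\le n}a_{\epsilon_m}(Y^m(k,x))\Big)dx .$$

**Lemma 2.** *We have $\mathbf EJ_{k,n}\le \operatorname{vol}(Q^N)\,e^{dW\Lambda_n}$. Moreover, for every $k$ and Lebesgue-almost every $x$, with probability one*
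$$\limsup_{n\to\infty}\ \Lambda_n^{-1}\sum_{k<m\le n}a_{\epsilon_m}(Y^m(k,x))\le dW .$$

*Proof.* Put $G_n=1$ and
$$G_{m-1}(x)=\int\big(e^{a_{\epsilon_m}}G_m\big)(T(x,v))\,P(dv),$$
where $T$ has rate $\epsilon_{m-1}$. Since $a_{\epsilon_m}\le a_{\epsilon_{m-1}}$ and $(1-a)e^a\le1$, Lemma 1 gives $\int G_{m-1}\le e^{dW\lambda_{m-1}}\int G_m$. As $\mathbf EJ_{k,n}=\int G_k$, the first assertion follows.

Let $\delta>0$, and let $n_q$ be the first $n$ with $\Lambda_n\ge q$, so that $\Lambda_{n_q}\le q+1$. Consider the product of Lebesgue measure and the law of the stimuli. By Markov's inequality, the set where the sum up to $n_q$ exceeds $(dW+\delta)\Lambda_{n_q}$ has measure at most $e^{-\delta q}$. The Borel–Cantelli lemma, Fubini's theorem and the monotonicity of the sums finish the proof. □

**Remark 1.** Lemmas 1 and 2 hold in any dimension and for any law $P$ on $Q$. By Jensen's inequality, for uniformly distributed initial weights the expected number of near ties at times $1,\dots,n$ is at most $dW\Lambda_n$. For comparison, a Poisson codebook has $r_2\le(1+\epsilon)r_1$ with probability $1-(1+\epsilon)^{-d}\sim d\epsilon$. This matches the bound for zero neighbors.

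## 3 Separation

Two close weights produce many near ties, unless they hide at the boundary of $Q$. Lemma 3 controls the boundary, and Lemma 4 makes this alternative quantitative. Lemmas 5 and 6 then remove the exceptional initial states of Lemma 2.

Let $q(x,v)$ be the position of the weight nearest to $v$, which is unique for almost every $v$. Put
$$b_\epsilon(x)=\int\min\Big\{1,\frac{\epsilon\rho(v)}{\rho(q(x,v))}\Big\}P(dv),$$
where the integrand is one if the denominator vanishes.

**Lemma 3.** *With probability one, $\limsup_n\Lambda_n^{-1}\sum_{m<n}b_{\epsilon_m}(X^m)\le2W$.*

*Proof.* Since $Q$ is convex, $\rho$ is concave. With $w=w_{n+1}$ this gives
$$\rho(X_i^{n+1})\ge(1-\epsilon_n\gamma_{iw})\rho(X_i^n)+\epsilon_n\gamma_{iw}\rho(v_{n+1}).$$
A weight which has been moved therefore lies in the interior of $Q$ forever. So from some time on, the set $I_0$ of neurons with interior weights is constant and contains all winners.

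Let $B_{n+1}=\min\{1,\epsilon_n\rho(v_{n+1})/\rho(X^n_w)\}$. Using $\log(1+u)\ge\frac12\min\{1,u\}$, we get for all large $n$
$$\sum_{i\in I_0}\log\rho(X_i^{n+1})\ge\sum_{i\in I_0}\log\rho(X_i^n)-W\lambda_n+\tfrac12B_{n+1}.$$
The left side is never positive. Hence $\sum_{m<n}B_{m+1}\le2W\Lambda_n+O(1)$. Since $\mathbf E(B_{m+1}|\mathcal F_m)=b_{\epsilon_m}(X^m)$, the claim follows from (d). □

To a neuron $i$ we attach the $N$ numbers $\rho(x_i)$ and $|x_l-x_i|$, $l\ne i$. Let $0<400s\le L\le1$. We say that $x$ has an *$(s,L)$-defect* if, for some $i$, none of these numbers lies in $[s,L]$ and at least one is smaller than $s$. The states with an $(s,L)$-defect form an open subset of $Q^N$.

**Lemma 4.** *If $x$ has an $(s,L)$-defect and $\epsilon\le s$, then*
$$a_\epsilon(x)+b_\epsilon(x)\ge c\kappa\,\epsilon L^{d+1}/s. \tag{2}$$
*Consequently, with $\alpha=(d+3)^{-N}$, all $x\in Q^N$ and $0<\epsilon\le1/2$ satisfy*
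$$\epsilon\,(g(x)+\epsilon)^{-\alpha}\le8\epsilon+C\kappa^{-1}\big(a_\epsilon(x)+b_\epsilon(x)\big). \tag{3}$$

*Proof.* Let $i$ be as in the definition. By the *cluster* we mean the neurons within distance $s$ of $x_i$, including $i$. All other neurons are farther than $L$ from $x_i$.

*Case 1, $\rho(x_i)<s$.* By (a), $Q\cap B(x_i,L/4)$ contains a ball of radius $RL/4$. On the concentric ball of radius $RL/8$ we have $\rho(v)\ge RL/8$. There the winner belongs to the cluster, so $\rho(q(x,v))\le2s$. Hence $b_\epsilon(x)\ge cL^d\cdot\epsilon RL/(16s)$.

*Case 2, $\rho(x_i)>L$.* Now the cluster has at least two members. Let $\Delta\le2s$ be its diameter, attained by the weights $u\pm\frac\Delta2e$, where $|e|=1$. Every weight of the cluster is within $\Delta$ of $u$. Consider the segments
$$v=u+y+\tau e,\qquad|\tau|\le L/5,$$
indexed by $y\perp e$ with $L/40\le|y|\le L/20$. They lie in $Q$. On them the two nearest neurons belong to the cluster, and every weight of the cluster is at distance at least $L/50$.

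Each segment contains a point where $r_1=r_2$. This is clear if $\Delta=0$. Otherwise, if there were no such point, a single weight $u+z$ would be nearest on the whole segment. Comparing it with $u\pm\frac\Delta2e$ at $\tau=\pm L/5$ gives
$$-2\langle y\pm\tfrac L5e,z\rangle+|z|^2\le-\tfrac L5\Delta+\tfrac14\Delta^2 .$$
Adding the two inequalities and using $|z|\le\Delta$, we get $L/5\le2|y|+\Delta/4$, which is false.

For $l$ in the cluster, the gradient of $v\mapsto|v-x_l|-|v-x_i|$ has norm at most $2|x_l-x_i|/|v-x_i|\le100s/L$ on the segment. So $r_2-r_1$ is Lipschitz there with constant $200s/L$. A point is a near tie as soon as $r_2-r_1\le\kappa\epsilon L/50$. Each segment therefore contains an interval of near ties of length $\kappa\epsilon L^2/(10^4s)$; this length is less than $L/5$ because $\epsilon\le s$. Since $d\ge2$, the admissible $y$ have $(d-1)$-dimensional measure $cL^{d-1}$. This proves (2).

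For (3), put $\delta=g(x)+\epsilon$. We may assume $\delta^\alpha\le1/8$. Define
$$s_k=\delta^{(d+3)^{-k}},\qquad L_k=s_k^{1/(d+2)},\qquad 0\le k<N .$$
The intervals $[s_k,L_k]$ are disjoint, $L_k\le\delta^\alpha$, and $s_k/L_k=L_k^{d+1}<1/400$. Choose a neuron one of whose $N$ numbers equals $g(x)$, which is less than $s_0$. Its other $N-1$ numbers miss one of the $N$ intervals. So $x$ has an $(s_k,L_k)$-defect for some $k$, and (2) gives $a_\epsilon+b_\epsilon\ge c\kappa\epsilon/L_k\ge c\kappa\epsilon\delta^{-\alpha}$. □

**Lemma 5.** *With probability one, $\sum_n\sigma(X^n)^{dN}=\infty$.*

*Proof.* *Case 1, $\epsilon_n\to\epsilon_\infty>0$.* By (d), the following holds almost surely for all balls $U\subset\mathbb R^{dN}$ and $O\subset Q$ with rational centers and radii. If $X^n\in U$ infinitely often, then infinitely often both $X^n\in U$ and $v_{n+1}\in O$.

Let $z$ be a limit point of $(X^n)$ with the least number of coinciding pairs of weights. Suppose that $z_i$ is a multiple weight. Choose $O$ so that on its closure $z_i$ is strictly nearer than every different weight of $z$. We also require that this closure avoid $z_i$, and the finitely many stimuli for which an update of $z$ at rate $\epsilon_\infty$, with any winner, merges two distinct weights.

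Along a subsequence, $X^n\to z$, $v_{n+1}\to v\in\overline O$, and the winner is a fixed $w$ with $z_w=z_i$. The update of $z$ with stimulus $v$, winner $w$ and rate $\epsilon_\infty$ is then another limit point. In it distinct weights remain distinct, and by (A2) the weight of $w$ is simple. This contradicts the choice of $z$. Hence $\limsup\sigma(X^n)>0$.

*Case 2, $\epsilon_n\to0$.* We compare $X$ with the processes started in a very small neighborhood of it.

*Step 1: a margin.* By (c), the probability that some update at time $n$ with $\gamma_{iw}\ne\gamma_{jw}$ leaves $|X_i-X_j|\le\epsilon_n/(n+1)$ is at most $C'(n+1)^{-d}$. This is summable. Every other update multiplies $|X_i-X_j|$ by at least $1-\epsilon_n$. So there is a random $\xi>0$ such that, for all $n$, every non-zero distance between two weights of $X^n$ is at least $\xi\epsilon_ne^{-\Lambda_n}/(n+1)$.

Put $\eta_n=\epsilon_ne^{-\Lambda_n}(n+1)^{-4}$. By (b) and (d), it happens only finitely often that the distances from $v_{n+1}$ to two distinct weights differ by at most $2\eta_n$. By (c), only finitely many winners share their weight with another neuron. Hence there is almost surely a $k$ with
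$$r_2(X^m,v_{m+1})-r_1(X^m,v_{m+1})>2\eta_m\qquad\text{for all }m\ge k. \tag{4}$$

*Step 2: a rough bound.* Let $n>k$ and $\|x-X^k\|\le\eta_n$. By (4) and induction, $Y^m(k,x)$ has the same winners as $X^m$ and stays within $\eta_n$ of it up to time $n$.

If $\|y-z\|\le\eta$, then a near tie for $z$ at rate $\epsilon/2$ with $r_1(z,v)\ge6\eta/(\kappa\epsilon)$ is a near tie for $y$ at rate $\epsilon$. Therefore $a_\epsilon(y)\ge a_{\epsilon/2}(z)-C'(\eta/\epsilon)^d$. We have $\eta_n/\epsilon_m\le(n+1)^{-4}$ for $m\le n$. Restricting the integral $J_{k,n}$ to these $x$ and using (a), we obtain
$$J_{k,n}\ge c'\eta_n^{dN}\exp\Big(\sum_{k<m\le n}a_{\epsilon_m/2}(X^m)\Big).$$

By Lemma 2 and the Borel–Cantelli lemma, almost surely for every $k$ we have $J_{k,n}\le n^2e^{dW\Lambda_n}$ when $n$ is large. Take logarithms, apply (3) at the rates $\epsilon_m/2$, and use Lemma 3 with $b_{\epsilon/2}\le b_\epsilon$. The result is
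$$M_n:=\sum_{m<n}\epsilon_m\big(g(X^m)+\epsilon_m\big)^{-\alpha}=O\big(t_n+\log n+\log(1/\epsilon_n)\big). \tag{5}$$

*Step 3: a contradiction.* Put $p=dN$ and suppose that $\sum\sigma(X^m)^p<\infty$. Then $g(X^m)+\epsilon_m\to0$, so $M_n/t_n\to\infty$, and the term $t_n$ can be dropped from (5). Also, for large $n$, at least half of the indices $m<n$ satisfy $g(X^m)\le n^{-1/p}$.

Let $\theta=\alpha/(2p)$. Since $\sum\epsilon_n=\infty$, there are infinitely many $n$ with $\epsilon_n\ge n^{-1-\theta}$. For these $n$, (5) gives $M_n=O(\log n)$. But $\epsilon(g+\epsilon)^{-\alpha}$ increases with $\epsilon$, so for the same large $n$
$$M_n\ge\frac n2\,n^{-1-\theta}\,(2n^{-1/p})^{-\alpha}\ge\frac14n^\theta .$$
This is impossible. □

**Lemma 6.** *Let $Z_1,Z_2,\dots$ be Lebesgue null Borel subsets of $Q^N$. With probability one, $X^k\notin Z_k$ for some $k$.*

*Proof.* We first show that each neuron $j$ wins $N$ times in a row at some time. Let $x=X^n\in D$ and $\eta=2^{-N-1}\sigma(x)$. Suppose that the next $N$ stimuli fall in $B(x_j,\eta)$. By (a), this has conditional probability at least $c'\sigma(x)^{dN}$.

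During these steps the weight of $j$ stays in $B(x_j,\eta)$. For $i\ne j$, the quantity $|X_i-x_j|+\eta$ is at worst halved in one step. So $|X_i-x_j|>3\eta$ before each of the $N$ steps, and $j$ wins them all. By Lemma 5 and (d), applied to each residue class of $n$ modulo $N$, this happens infinitely often.

Now fix a word $w_1,\dots,w_k$ which contains, for every $j$, a block of $N$ consecutive letters $j$. On the event that these are the first $k$ winners, $X^k_i$ is a multiple of $X_i^0$ plus $\sum_mA_{im}v_m$, where
$$A_{im}=\epsilon_{m-1}\gamma_{i,w_m}\prod_{m<l\le k}(1-\epsilon_{l-1}\gamma_{i,w_l}).$$

We claim that $A$ has rank $N$. Suppose that $\sum_i\beta_iA_{im}=0$ for all $m$. Take a block of letters $j$ at the positions $h-N<m\le h$. Put
$$\beta_i'=\beta_i\prod_{h<l\le k}(1-\epsilon_{l-1}\gamma_{i,w_l}).$$
Then $\sum_i\beta'_i\,\pi(\gamma_{ij})=0$ for each of the $N$ polynomials
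$$\pi(\gamma)=\gamma\prod_{m<l\le h}(1-\epsilon_{l-1}\gamma),\qquad h-N<m\le h.$$
Their degrees are $1,\dots,N$, so they span all polynomials of degree at most $N$ which vanish at zero. Taking $\pi(\gamma)=\gamma\prod_{i\ne j}(\gamma-\gamma_{ij})$ and using (A2), we find $\beta_j=0$. This proves the claim.

The vector $(v_1,\dots,v_k)$ has a density and is independent of $X^0$. Its image under an affine surjection also has a density. Hence, with probability zero, this word occurs and $X^k\in Z_k$. There are countably many such words, and almost surely one of them occurs. □

**Theorem 1.** *Assume (A1)–(A3). For every initial state and every tie rule, with probability one $X^n\in D$ for all large $n$, and*
$$\limsup_{n\to\infty}\ \frac1{\Lambda_n}\sum_{m<n}a_{\epsilon_m}(X^m)\le dW .$$

*Proof.* Let $Z_k$ be the union of $Q^N\setminus D$ and the exceptional set of Lemma 2. On $\{X^k\notin Z_k\}$, fact (c) shows that almost surely $X^m=Y^m(k,X^k)\in D$ for all $m\ge k$. Since $X^k$ is independent of the later stimuli, the bound holds almost surely on this event. By Lemma 6 these events cover a set of probability one. □

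By (d), the same bound holds for the number of near ties that actually occur. For example, if $\epsilon_n=1/(n+2)$, at most $(dW+o(1))\log n$ of the first $n$ stimuli are near ties.

**Theorem 2.** *Assume (A1)–(A3), and let $\alpha=(d+3)^{-N}$. There is a constant $K=CW/\kappa$ such that, for every initial state and every tie rule, with probability one*
$$\limsup_{n\to\infty}\ \frac1{t_n}\sum_{m<n}\epsilon_m\big(g(X^m)+\epsilon_m\big)^{-\alpha}\le K .$$
*If moreover $\epsilon_n\to0$, then no neuron dies: almost surely*
$$\liminf_{n\to\infty}\ \frac1{t_n}\sum_{m<n}\epsilon_m\mathbf 1\{w_{m+1}=j\}\ge c'>0\qquad\text{for all }j\in I .$$

*Proof.* The first assertion follows from (3), Lemma 3 and Theorem 1.

For the second, put $g_*=\frac12(2K)^{-1/\alpha}$. When $m$ is large, $g(X^m)<g_*$ implies $(g(X^m)+\epsilon_m)^{-\alpha}\ge2K$. So the times with $g(X^m)\ge g_*$ carry asymptotically at least half of the weight $t_n$. At such a time, $j$ wins on the ball of radius $g_*/2$ around its weight, and this ball lies in $Q$. Apply (d) to $B_{m+1}=\epsilon_m\mathbf 1\{w_{m+1}=j\}$. □

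## 4 Mean differential equation and quantization

In this section $\epsilon_n\to0$. The weighted occupation measures are
$$\nu_n=t_n^{-1}\sum_{m<n}\epsilon_m\delta_{X^m}.$$
For $x\in D$, let $V_j(x)$ be the Voronoi cell of $x_j$ in $Q$, and let $p_j=P(V_j(x))>0$. The m.d.e. is $\dot x=h(x)$, where
$$h_i(x)=\sum_j\gamma_{ij}\int_{V_j(x)}(v-x_i)\,P(dv).$$
The field $h$ is bounded, and by (b) it is locally Lipschitz on $D$. We set $h=0$ outside $D$.

We use the following case of the superposition principle [2, Theorem 8.2.1]. Let $h$ be a bounded Borel field and $\nu$ a probability measure with $\int\langle\nabla\varphi,h\rangle\,d\nu=0$ for all smooth compactly supported $\varphi$. Then on any bounded time interval there is a random absolutely continuous solution $y$ of $\dot y=h(y)$ such that $y(t)$ has law $\nu$ for every $t$.

**Theorem 3.** *Assume (A1)–(A3) and $\epsilon_n\to0$. For every initial state and every tie rule, with probability one every weak limit point $\nu$ of $(\nu_n)$ has the following properties.*

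1. *$\int g^{-\alpha}d\nu\le K$. In particular, $\nu(D^\circ)=1$.*
2. *For $\nu$-almost every $x$, the solution of the m.d.e. from $x$ exists and stays in $D^\circ$ for all $t\ge0$.*
3. *$\nu$ is invariant under the flow of the m.d.e.*

*Consequently, almost surely on the event that $X^n$ converges, its limit $x^*$ satisfies $g(x^*)\ge K^{-1/\alpha}$ and $h(x^*)=0$.*

*Proof.* For $\delta>0$, Theorem 2 gives $\int(g+\delta)^{-\alpha}d\nu\le K$. Letting $\delta\to0$ proves the first property.

Next we need a sharper integrability statement. Let $\Psi(x)$ be the supremum of $L^{d+1}/s$ over the rational pairs for which $x$ has an $(s,L)$-defect, with $\sup\emptyset=0$. The same supremum over a fixed finite set of pairs is lower semi-continuous. By (2), it is at most $(a_\epsilon+b_\epsilon)/(c\kappa\epsilon)$ when $\epsilon$ is small. Theorem 1, Lemma 3 and monotone convergence therefore give
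$$\int\Psi\,d\nu\le CW/\kappa. \tag{6}$$

Let $z\in Q^N\setminus D^\circ$. Choose a neuron one of whose $N$ numbers vanishes at $z$. Choose a rational $L\in(0,1]$ smaller than half of each of its non-zero numbers. Then $x$ has an $(s,L)$-defect whenever $2\|x-z\|<s\le L/400$. Thus
$$\Psi(x)\ge\frac{L^{d+1}}{2\|x-z\|}\qquad\text{for }x\text{ near }z. \tag{7}$$

Now let $\varphi$ be a polynomial with rational coefficients. When $X^m\in D$, which holds for all large $m$,
$$\varphi(X^{m+1})-\varphi(X^m)=\epsilon_m\langle\nabla\varphi,h\rangle(X^m)+\epsilon_m\zeta_{m+1}+O(\epsilon_m^2),$$
where the $\zeta_m$ are bounded martingale differences. Since $\sum\epsilon_m^2/t_{m+1}^2<\infty$, the martingale strong law gives $\sum_{m<n}\epsilon_m\zeta_{m+1}=o(t_n)$ almost surely. Summing the displayed identity, we get $\int\langle\nabla\varphi,h\rangle\,d\nu_n\to0$. The field $h$ is continuous at $\nu$-almost every point, so $\int\langle\nabla\varphi,h\rangle\,d\nu=0$. By approximation this holds for all smooth $\varphi$.

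Let $y$ be the random solution on $[0,t]$ given by the superposition principle. Its paths are Lipschitz and lie in $Q^N$. By (6), $\int_0^t\Psi(y(\tau))\,d\tau$ is almost surely finite. If $y(\tau_0)\notin D^\circ$, then (7) bounds $\Psi(y(\tau))$ below by a multiple of $1/|\tau-\tau_0|$ near $\tau_0$, which is not integrable.

So the paths stay in $D^\circ$, where solutions are unique. As $t$ is arbitrary and $y(0)$ and $y(t)$ both have law $\nu$, the second and third properties follow. If $X^n\to x^*$, then $\nu=\delta_{x^*}$, which gives the last assertion. □

We turn to the quality of the quantization. For $x\in D$ define the entropy, the geometric mean error and the shape factor by
$$H=-\sum_jp_j\log p_j,\qquad \mathcal E=\exp\sum_j\int_{V_j}\log|v-x_j|\,dP,\qquad S=\sum_jp_j^{-1/d}\int_{V_j}|v-x_j|\,dP .$$
On $Q^N\setminus D$, which is visited only finitely often, we set $S=0$. On $D$ we have
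$$c\le\mathcal E\,e^{H/d}\le S. \tag{8}$$

The right inequality is Jensen's. The left one holds for every quantizer, with any cells and any code points. Indeed, for a given $p_j$, the integral of $\log|v-x_j|$ is smallest when the mass sits with density $f_+$ on a ball around $x_j$. So the error $\mathcal E$ of a state is at most $S/c$ times that of any quantizer with the same entropy.

**Theorem 4.** *Assume (A1)–(A3) and $\epsilon_n\to0$. For every initial state and every tie rule, with probability one*
$$\limsup_{n\to\infty}\ \frac1{t_n}\sum_{m<n}\epsilon_m\,S(X^m)\le C\,\frac W\kappa,$$
*where $C$ depends only on $d$, $Q$ and $f_\pm$, and not on $N$. Almost surely on the event that $X^n$ converges, its limit satisfies*
$$\mathcal E\le C\,\frac W\kappa\,e^{-H/d}.$$

*Proof.* Let $x\in D$, and let $\mathcal A$ be its set of near ties at rate $\epsilon$. Define
$$u_j(v)=\min\Big\{|v-x_j|,\ \frac1{\kappa\epsilon}\Big(\min_{l\ne j}|v-x_l|-|v-x_j|\Big)_+\Big\}.$$
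This function is Lipschitz, vanishes outside $V_j$, and equals $|v-x_j|$ on $V_j\setminus\mathcal A$. Its gradient is bounded by $1$ on $V_j\setminus\mathcal A$ and by $2/(\kappa\epsilon)$ on $V_j\cap\mathcal A$.

Hölder's inequality and the Sobolev embedding $W^{1,1}(Q)\subset L^{d/(d-1)}(Q)$ give
$$p_j^{-1/d}\int_{V_j}u_j\,dP\le C\|u_j\|_{L^{d/(d-1)}(Q)}\le C\Big(p_j+\frac{P(V_j\cap\mathcal A)}{\kappa\epsilon}\Big).$$
The near ties contribute at most $p_j^{-1/d}P(V_j\cap\mathcal A)\le P(V_j\cap\mathcal A)^{1-1/d}$ to the $j$th term of $S$. Summing over $j$, we obtain
$$S(x)\le C\Big(1+\frac{a_\epsilon(x)}{\kappa\epsilon}\Big)+N^{1/d}a_\epsilon(x)^{1-1/d}.$$

Take $x=X^m$ and $\epsilon=\epsilon_m$, and average with the weights $\epsilon_m/t_n$. By Theorem 1, the first term contributes at most $CW/\kappa$ in the limit. Theorem 1 and $\epsilon_m\to0$ also give $t_n^{-1}\sum_{m<n}\epsilon_ma_{\epsilon_m}(X^m)\to0$. By Jensen's inequality, the second term therefore contributes nothing.

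If $X^n$ converges, its limit lies in $D$ by Theorem 3. Since $S$ is continuous on $D$, the last assertion follows from (8). □

**Remark 2.** A straight string which cuts a cube into $N$ equal slabs has $S$ of order $N^{1/d}$. Ritter and Schulten [12] analyzed the folding of such flat maps by linearization. Theorem 4 is a global counterpart. For fixed $W/\kappa$, all states with a sufficiently large shape factor are excluded as limits, whatever the lattice and the size of the network.

**Remark 3.** Lemmas 1–4 treat each step separately, so they also apply to shrinking neighborhoods. Suppose that the coefficients $\gamma_{ij}\in[0,1]$ depend deterministically on $n$, with $\gamma_{jj}=1$. Suppose also that from some time on $\gamma_{ij}\le1-\kappa$ for $i\ne j$ and $\sum_i\gamma_{ij}\le W$. If $X^0$ has a density, then so does every $X^k$, and Lemmas 5 and 6 are not needed. Theorems 1, 2 and 4 then hold with the same proofs.

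## 5 Conclusion

Under (A1)–(A3), the asymptotic results above need no special winner definition at coinciding weights. Whatever rule is used, the process leaves these states for good. When $\epsilon_n\to0$ it spends a vanishing proportion of its weighted time close to them. This justifies the m.d.e. at the level of occupation measures, with no assumption that the weights remain apart.

The strict inequality in (A2) cannot simply be dropped. For $N=2$ and $\gamma_{ij}\equiv1$, the difference of the two weights is multiplied by $1-\epsilon_n$ at each step, so they merge. Which step neighborhoods keep their weights apart is left open.

Three other matters are not settled here. First, separation is proved in time average and at limits of convergent trajectories. We do not prove $\liminf g(X^n)>0$ in general, nor convergence itself. Secondly, Theorem 4 compares the error with the entropy that the network attains, and does not show that this entropy grows like $\log N$. Thirdly, nothing is asserted about topological order.

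## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $a_\epsilon$ | Probability of a near tie |
| $b_\epsilon$ | Boundary functional |
| $D$, $D^\circ$ | States with distinct weights; with distinct interior weights |
| $\mathcal E$, $H$, $S$ | Geometric mean error, entropy, shape factor |
| $g$ | Least distance of a weight to another weight or to $\partial Q$ |
| $h$ | Mean field |
| $r_1$, $r_2$ | Distances of the winner and the runner-up from the stimulus |
| $t_n$, $\Lambda_n$ | Sums of $\epsilon_m$ and of $-\log(1-\epsilon_m)$ over $m<n$ |
| $W$, $\kappa$ | Mass and peak of the neighborhood function |
| $X^n$, $w_n$ | Weight vector and winner |
| $\nu_n$ | Weighted occupation measure |
| $\rho$ | Distance to $\partial Q$ |
| $\sigma$ | Least distance between two weights |
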